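# Warm starts in the proximal dual iteration: sharp convergence conditions without strong concavity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the proximal iteration for a concave–convex Lagrangian with a saddle point, in which only the primal variable is regularized. Davis and Hager proved that the multipliers converge when the Lagrangian is smooth and strongly concave. We drop smoothness and replace strong concavity by a uniform Hölder error bound of order $p\ge2$ for the dual subproblems, whose maximizers need not be unique. The proximal parameters may vary, but may not exceed the parameter for which the error bound holds. Let $t_k$ be the sum of the reciprocals of the first $k$ parameters. If each multiplier is the maximizer nearest to its predecessor, then the multipliers converge when $p\le4$ or $\sum t_k^{-2/(p-4)}<\infty$, and their path has finite length when $p=2$ or $\sum t_k^{-1/(p-2)}<\infty$. For every nonincreasing parameter sequence that violates one of these conditions, we construct a counterexample to the corresponding conclusion. With a fixed parameter, the exact ranges are therefore $p<6$ and $p<3$. In the strongly concave case we obtain explicit, dimension-free bounds on the error and the length.

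**Keywords** Proximal point method · Method of multipliers · Warm start · Error bound · Finite length

**Mathematics Subject Classification** 90C25 · 90C47 · 65K05

## 1 Introduction

We determine when the first-order proximal algorithm of Davis and Hager [8] converges if strong concavity is weakened to a uniform Hölder error bound and the subproblems are warm started. We prove convergence with rates, and then show that our conditions are exact for every nonincreasing sequence of proximal parameters.

Let $\Lambda\subset\mathbb R^m$ and $X\subset\mathbb R^n$ be nonempty, closed and convex. Throughout the paper, $\mathcal L:\Lambda\times X\to\mathbb R$ is continuous, concave in its first argument and convex in its second, and has a saddle point $(\lambda^*,x^*)$. The problem to be solved is

$$\sup_{\lambda\in\Lambda}\ \inf_{x\in X}\ \mathcal L(\lambda,x).\tag{1}$$

For $\epsilon>0$ and $y\in\mathbb R^n$, put

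$$\mathcal L_\epsilon(\lambda;y)=\min_{x\in X}\ \mathcal L(\lambda,x)+\frac\epsilon2\|x-y\|^2.\tag{2}$$

Let $\Omega_\epsilon(y)$ be the supremum of $\mathcal L_\epsilon(\cdot\,;y)$ over $\Lambda$, and let $S_\epsilon(y)$ be its set of maximizers. Given $y_1\in\mathbb R^n$ and parameters $\epsilon_k>0$, the algorithm is

$$\lambda_k\in S_k:=S_{\epsilon_k}(y_k),\tag{3}$$

$$y_{k+1}=\arg\min_{x\in X}\ \mathcal L(\lambda_k,x)+\frac{\epsilon_k}2\|x-y_k\|^2.\tag{4}$$

Theorem 1 of [8] shows that $(\lambda_k,y_k)$ converges to a saddle point when $\epsilon_k$ is constant and $\mathcal L$ is continuously differentiable and uniformly strongly concave in $\lambda$. That theorem gives no rate. Its hypothesis excludes all problems with more than one optimal multiplier, and it also excludes linear programs, which are perturbed in [8] by a small concave term.

In place of strong concavity, we assume that

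$$\operatorname{dist}(\lambda,S_\epsilon(y))\le\kappa\big(\Omega_\epsilon(y)-\mathcal L_\epsilon(\lambda;y)\big)^{1/p}\tag{5}$$

for one value $\epsilon\ge\sup_k\epsilon_k$, for nearly optimal $\lambda$, and uniformly for $y$ in a ball that contains the iterates. Strong concavity gives $p=2$. Since (3) may now have many solutions, a selection rule is needed. We consider the *exact warm start*

$$\lambda_{k+1}=\arg\min\{\|\lambda-\lambda_k\|:\lambda\in S_{k+1}\},\tag{6}$$

and, for a constant $M\ge1$, the *approximate warm start*

$$\lambda_{k+1}\in S_{k+1},\qquad\|\lambda_{k+1}-\lambda_k\|\le M\operatorname{dist}(\lambda_k,S_{k+1}).\tag{7}$$

Rule (7) holds with $M=2$ for any inner solver that starts at $\lambda_k$, converges to a maximizer, and never increases its distance to any maximizer.

Let $t_k=\sum_{i=1}^k1/\epsilon_i$. We prove that the multipliers chosen by (6) converge if

$$p\le4,\qquad\text{or}\qquad p>4\ \text{ and }\ \sum_kt_k^{-2/(p-4)}<\infty,\tag{8}$$

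and that those chosen by (7) satisfy $\sum_k\|\lambda_{k+1}-\lambda_k\|<\infty$ if

$$p=2,\qquad\text{or}\qquad p>2\ \text{ and }\ \sum_kt_k^{-1/(p-2)}<\infty.\tag{9}$$

If a nonincreasing sequence $\epsilon_k$ violates (8) or (9), the corresponding conclusion fails for some continuously differentiable Lagrangian on $\mathbb R^2\times\mathbb R$ that satisfies (5). For $\epsilon_k=\epsilon k^{-\alpha}$ with $\alpha\ge0$, the exact ranges are thus $p<6+2\alpha$ and $p<3+\alpha$. Geometrically decreasing parameters, as used in the experiments of [8], are admissible for every $p$.

We now compare these results with earlier work. The iteration (3), (4) is the method of multipliers, although that literature calls our $\lambda$ the primal variable. Rockafellar [18] showed that the $y_k$ are proximal point iterates and that cluster points of the $\lambda_k$ are optimal. He obtained convergence of both sequences, without uniqueness, by adding a proximal term in $\lambda$, which changes the subproblem. For linear programs the method terminates finitely [2]. Problems without a saddle point are treated in [1,13].

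For problems with several solutions, Luque [15] and Cui, Sun and Toh [6] prove linear rates for the $y_k$ or for the optimality residuals. Zhao and Chen [21] and Liao, Ding and Zheng [12] bound the distance from $\lambda_k$ to the solution set. These analyses allow inexact subproblem solutions, which we do not consider, and they rest on regularity conditions that make the $y_k$ converge linearly. Our hypothesis is of a different kind. It must hold uniformly in $y$, but it asks for no growth in $x$: it holds for $f(x)-\|\lambda\|^2$ with any finite convex $f$. Our conclusions concern the sequence $\lambda_k$ itself. We know of no earlier result giving its convergence or finite length under (5).

In the strongly concave case with modulus $\delta$, let $R\ge\|y_1-x^*\|$. Lu, Su and Tan [13, Proposition 4.3] give $\|\lambda_k-\lambda^*\|^2\le R^2/(\delta t_k)$ for problems with a linear-image constraint. The tight proximal point estimate of Taylor, Hendrickx and Glineur [19] reduces this bound by the factor $1/2$. We obtain the factor $2-\sqrt3<0.268$, and show that no factor below $1/4$ is possible. We also prove that $R/\sqrt{\delta t_k}$ bounds the entire remaining length of the multiplier sequence.

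The paper proceeds as follows. Section 2 describes the sets $S_k$, collects estimates for the $y_k$, and verifies (5) for a class containing linear and quadratic programs. The convergence theorem is proved in Sect. 3, and its converse in Sect. 4. Section 5 treats strongly concave Lagrangians.

### 1.1 Notation

The norm $\|\cdot\|$ is Euclidean and $\partial$ is the convex subdifferential. The excess of a set $S$ over a set $S'$ is $e(S,S')=\sup_{\lambda\in S}\operatorname{dist}(\lambda,S')$. We set $t_0=0$ and fix $R>0$ with $\|y_1-x^*\|\le R$.

Let $v=\mathcal L(\lambda^*,x^*)$. Define $\Phi(x)=\sup_{\lambda\in\Lambda}\mathcal L(\lambda,x)$ for $x\in X$, and $\Phi=+\infty$ outside $X$. This function is proper, closed and convex, and its minimum is $\Phi(x^*)=v$. The solution set of (1) is

$$\Lambda^*=\{\lambda\in\Lambda:\mathcal L(\lambda,z)\ge v\text{ for all }z\in X\}.$$

Every pair in $\Lambda^*\times\arg\min\Phi$ is a saddle point. The letter $C$ denotes constants that depend only on $p$.

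## 2 The proximal update and its maximizers

In this section we prepare the convergence analysis. The identification of (3), (4) with the proximal point method goes back to [18]. We need a version of it that also describes the maximizing sets.

### 2.1 The maximizing sets

For $g\in\partial\Phi(x)$, define the closed convex set

$$\mathcal S(x,g)=\{\lambda\in\Lambda:\mathcal L(\lambda,z)\ge\Phi(x)+g^{\mathsf T}(z-x)\text{ for all }z\in X\}.\tag{10}$$

In particular, $\mathcal S(x^*,0)=\Lambda^*$. Given $\epsilon>0$, each $y$ has a unique representation $y=x+g/\epsilon$ with $g\in\partial\Phi(x)$. Here $x$ is the proximal point of $y$, that is, the minimizer of $\Phi+\frac\epsilon2\|\cdot-y\|^2$.

**Lemma 1** *If $g\in\partial\Phi(x)$, $\epsilon>0$ and $y=x+g/\epsilon$, then*

$$\Omega_\epsilon(y)=\Phi(x)+\frac{\|g\|^2}{2\epsilon},\qquad S_\epsilon(y)=\mathcal S(x,g).\tag{11}$$

*For each $\lambda\in S_\epsilon(y)$, the minimizer in (2) is $x$.*

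*Proof* For a continuous concave–convex function on a product of nonempty closed convex sets that is coercive in the convex variable, "sup inf" equals "inf sup" [17, Theorem 37.3]. Applied to the extremand in (2), this gives the formula for $\Omega_\epsilon(y)$.

If $\lambda\in\mathcal S(x,g)$, we insert the affine minorant (10) into (2) and minimize over $\mathbb R^n$ to obtain

$$\mathcal L_\epsilon(\lambda;y')\ge\Phi(x)+g^{\mathsf T}(y'-x)-\frac{\|g\|^2}{2\epsilon}\quad\text{for all }y'\in\mathbb R^n.\tag{12}$$

For $y'=y$ the right side is $\Omega_\epsilon(y)$, so $\lambda\in S_\epsilon(y)$.

Conversely, if $\lambda\in S_\epsilon(y)$, then for all $z\in X$,

$$\mathcal L(\lambda,z)+\frac\epsilon2\|z-y\|^2\ge\Phi(x)+\frac\epsilon2\|x-y\|^2\ge\mathcal L(\lambda,x)+\frac\epsilon2\|x-y\|^2.$$

Hence $x$ is the minimizer in (2), and $\mathcal L(\lambda,x)=\Phi(x)$. The optimality condition for this minimizer is the inequality in (10). □

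Thus, whenever $S_k$ is nonempty, (4) returns the proximal point of $y_k$ regardless of the choice of $\lambda_k$. We may therefore define all the $y_k$ by the proximal point recursion, and check later that the $S_k$ are nonempty.

### 2.2 Primal estimates

Write $x_k=y_{k+1}$ for $k\ge0$. For $k\ge1$, put

$$g_k=\epsilon_k(x_{k-1}-x_k)\in\partial\Phi(x_k),\qquad h_k=\|g_k\|^2,\qquad f_k=\Phi(x_k)-v.$$

We also allow the index $*$, with $x_*=x^*$, $g_*=0$ and $S_*=\Lambda^*$. By Lemma 1, $S_i=\mathcal S(x_i,g_i)$ for every index $i\in\{1,2,\dots\}\cup\{*\}$. Define

$$D_{ij}=\Phi(x_j)-\Phi(x_i)-g_i^{\mathsf T}(x_j-x_i)\ge0,\qquad E_k=t_k^2h_k+2t_kf_k+\|x_k-x^*\|^2.$$

Terms containing the factor $t_0$ are read as zero, so $E_0\le R^2$.

In the next lemma, the monotonicity of $h_k$ and the bounds (16) are classical [3,10]. Finite length is due to Daniilidis, David, Durand-Cartagena and Lemenant [7]. We include the derivation because the remainder terms will be needed.

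**Lemma 2** *For arbitrary $\epsilon_k>0$, the sequences $h_k$ and $f_k$ are nonincreasing, and*

$$D_{k,k+1}+D_{k+1,k}\le\frac{h_k-h_{k+1}}{2\epsilon_{k+1}}\qquad(k\ge1),\tag{13}$$

$$D_{ij}+\frac{\|g_i-g_j\|^2}{2\epsilon_j}\le\frac12(t_j-t_i)(h_i-h_j)\qquad(1\le i<j),\tag{14}$$

$$E_k-E_{k+1}=t_k^2(h_k-h_{k+1})+2t_kD_{k+1,k}+\frac{2D_{k+1,*}}{\epsilon_{k+1}}\qquad(k\ge0),\tag{15}$$

$$\|y_k-x^*\|\le R,\qquad\|g_k\|\le R/t_k\qquad(k\ge1).\tag{16}$$

*Moreover, $\ell:=\sum_k\|y_{k+1}-y_k\|$ is finite. If $t_k\to\infty$, the limit $y^*$ of the $y_k$ minimizes $\Phi$.*

*Proof* We use the identity $2(g_i^{\mathsf T}g_l-h_l)=h_i-h_l-\|g_i-g_l\|^2$. The left side of (13) equals $(g_k^{\mathsf T}g_{k+1}-h_{k+1})/\epsilon_{k+1}$. This gives (13) and the monotonicity of $h_k$. From the definitions,

$$f_k-f_{k+1}=\frac{h_{k+1}}{\epsilon_{k+1}}+D_{k+1,k},\tag{17}$$

$$\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2=\frac{h_{k+1}}{\epsilon_{k+1}^2}+\frac{2(f_{k+1}+D_{k+1,*})}{\epsilon_{k+1}}.\tag{18}$$

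By (17), $f_k$ is nonincreasing and

$$D_{ij}\le\sum_{l=i+1}^j\frac{g_i^{\mathsf T}g_l-h_l}{\epsilon_l}=\sum_{l=i+1}^j\frac{h_i-h_l-\|g_i-g_l\|^2}{2\epsilon_l}.$$

Since $h_l\ge h_j$ in this sum, (14) follows. Substituting (17), (18) and $t_{k+1}=t_k+1/\epsilon_{k+1}$ into $E_k-E_{k+1}$ gives (15). Hence $E_k\le R^2$, which implies (16) and $f_k\le R^2/(2t_k)$.

For $l>k$ we have $\Phi(y_l)\le\Phi(y_{k+1})$, and therefore $g_k^{\mathsf T}(y_l-y_{k+1})\le0$. Since $y_k=y_{k+1}+g_k/\epsilon_k$, it follows that $\|y_{k+1}-y_l\|\le\|y_k-y_l\|$. Thus the sequence is self-contracted: $\|y_j-y_l\|\le\|y_i-y_l\|$ whenever $i\le j\le l$. By the main theorem of [7], a bounded self-contracted curve in $\mathbb R^n$, continuous or not, has finite length. Applied to the piecewise constant curve through the $y_k$, this gives $\ell<\infty$. The last assertion follows from $f_k\to0$ and the lower semicontinuity of $\Phi$. □

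### 2.3 The error bound

Let $p\ge2$. We say that $\mathcal L$ satisfies the *error bound of order $p$*, with constants $\epsilon>0$, $\kappa>0$ and $\eta\in(0,\infty]$, if the following holds for every $y$ with $\|y-x^*\|\le R$: the set $S_\epsilon(y)$ is nonempty, and (5) holds for all $\lambda\in\Lambda$ with $\Omega_\epsilon(y)-\mathcal L_\epsilon(\lambda;y)\le\eta$.

If each $\mathcal L(\cdot,x)$ is strongly concave with modulus $\delta$, then so is the upper semicontinuous function $\mathcal L_\epsilon(\cdot\,;y)$. The error bound then holds for every $\epsilon$, with $p=2$, $\kappa=\sqrt{2/\delta}$ and $\eta=\infty$.

For examples with nonunique maximizers, call $H:\mathbb R^d\to\mathbb R$ *uniformly convex of order $p$* if, for some $\gamma>0$,

$$H(\theta\xi+(1-\theta)\zeta)\le\theta H(\xi)+(1-\theta)H(\zeta)-\gamma\theta(1-\theta)\|\xi-\zeta\|^p$$

for all $\xi,\zeta$ and $\theta\in[0,1]$. An example is $H(\xi)=\sum_i|\xi_i|^p$. The following proof uses Hoffman's bound [11] in the manner of Luo and Tseng [14].

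**Proposition 1** *Let $\Lambda$ be a polyhedron, let $X=\{x:x\ge0\}$, and let*

$$\mathcal L(\lambda,x)=c^{\mathsf T}x+\lambda^{\mathsf T}(b-Ax)-H(B\lambda),\tag{19}$$

*where $A$ and $B$ are arbitrary matrices and $H$ is uniformly convex of order $p\ge2$. If $\mathcal L$ has a saddle point, then for every $\epsilon>0$ it satisfies the error bound of order $p$, with $\eta=1$ and some $\kappa$.*

*Proof* Minimizing coordinatewise in (2) gives

$$\mathcal L_\epsilon(\lambda;y)=\max\{\Theta_y(b^{\mathsf T}\lambda,B\lambda,w):w\le c-A^{\mathsf T}\lambda\},$$

where $\Theta_y(\tau,\xi,w)=\tau-H(\xi)+y^{\mathsf T}w-\|w\|^2/(2\epsilon)$. Let

$$P=\{(\lambda,w):\lambda\in\Lambda,\ w\le c-A^{\mathsf T}\lambda\},\qquad\pi(\lambda,w)=(b^{\mathsf T}\lambda,B\lambda,w).$$

Then $\Omega_\epsilon(y)$ is the supremum of $\Theta_y$ over the polyhedron $\pi(P)$.

The saddle point conditions give $(\lambda^*,0)\in P$ and $\Theta_y(\pi(\lambda^*,0))=v$. On $\pi(P)$ we have $\tau-H(\xi)+w^{\mathsf T}x^*\le\mathcal L(\lambda,x^*)\le v$, with equality at $\pi(\lambda^*,0)$. By uniform convexity, for $\|y-x^*\|\le R$,

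$$\Theta_y(\tau,\xi,w)\le v-\gamma\|\xi-B\lambda^*\|^p+R\|w\|-\frac{\|w\|^2}{2\epsilon}\quad\text{on }\pi(P).$$

On the part of $\pi(P)$ where $\Theta_y\ge v-1$, the quantities $\xi$, $w$ and $\Theta_y$ are therefore bounded uniformly in $y$, and hence so is $\tau$. In particular, $\Omega_\epsilon(y)\ge v$ is attained at some $(\bar\tau,\bar\xi,\bar w)\in\pi(P)$.

Suppose that $G=\Omega_\epsilon(y)-\mathcal L_\epsilon(\lambda;y)\le1$. Choose $w$ attaining $\mathcal L_\epsilon(\lambda;y)$, and write $\pi(\lambda,w)=(\tau,\xi,w)$. Uniform convexity yields

$$\gamma\|\xi-\bar\xi\|^p+\frac{\|w-\bar w\|^2}{2\epsilon}\le G.$$

Since $H$ is Lipschitz on bounded sets, $|\tau-\bar\tau|\le G+K(\|\xi-\bar\xi\|+\|w-\bar w\|)$ with $K$ independent of $y$ and $\lambda$. Thus $\pi(\lambda,w)$ is within $K'G^{1/p}$ of $(\bar\tau,\bar\xi,\bar w)$, for another such constant $K'$.

Hoffman's bound states that the distance to the solution set of a consistent linear system is at most a constant times the residual, and that the constant does not depend on the right side. Hence $(\lambda,w)$ is within $\kappa G^{1/p}$ of a point of $P\cap\pi^{-1}(\bar\tau,\bar\xi,\bar w)$, with $\kappa$ independent of $y$ and $\lambda$. The first component of that point lies in $S_\epsilon(y)$. □

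The choice $B=0$ gives the linear programming Lagrangian of [8], without perturbation. A quadratic $H$ gives quadratic programs with possibly singular Hessians.

## 3 Global convergence

In this section we prove that (8) and (9) are sufficient. The sets $S_k$ will be shown to lie within $O(t_k^{-1/p})$ of $\Lambda^*$. For a fixed parameter these bounds are not even square summable, so we must also use the fact that nearby indices give sets that are much closer to each other.

Rule (6) is Moreau's catching-up scheme [16], whose motion is classically bounded by the sum of the excesses of consecutive sets. Estimates for rougher motions commonly assume that the sets have interior points (see, for example, [4]), which ours need not have. We use instead a bisection argument of the kind that underlies Young's integral [20].

**Lemma 3** *Let $K_0,\dots,K_N$ be nonempty closed convex sets, let $\mu_0\in K_0$, and let $\mu_{i+1}$ be the projection of $\mu_i$ onto $K_{i+1}$. Suppose that there are real numbers $w_i$, $\sigma\ge0$, $s>0$ and an integer $J\ge1$ such that*

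$$2^{-J}<w_j-w_i\le1\quad\text{and}\quad e(K_i,K_j)\le\sigma(w_j-w_i)^s\qquad(i<j).\tag{20}$$

*Put $\Gamma=\sqrt2\,\sigma\sum_{u=0}^{J-1}2^{u(1/2-s)}$. Then for all $z\in\mathbb R^m$ and $0\le j\le N$,*

$$\|\mu_j-z\|^2\le\|\mu_0-z\|^2+\big(\Gamma+\operatorname{dist}(z,K_0)\big)^2.\tag{21}$$

*Proof* Let $\Delta=\mu_{i+1}-\mu_i$, and let $z'$ be the projection of $z$ onto $K_{i+1}$. Since $\Delta^{\mathsf T}(\mu_{i+1}-z')\le0$, any single projection step satisfies

$$\|\mu_{i+1}-z\|^2-\|\mu_i-z\|^2\le-\|\Delta\|^2+2\Delta^{\mathsf T}(z'-z)\le\operatorname{dist}(z,K_{i+1})^2.\tag{22}$$

For $i\le j$, define

$$Q(i,j)=\sup_{z\in K_i}\ \big(\|\mu_j-z\|^2-\|\mu_i-z\|^2\big).$$

Taking $z=\mu_i$ shows that $Q(i,j)\ge\|\mu_j-\mu_i\|^2$. The extremand is affine in $z$ with gradient $2(\mu_i-\mu_j)$. Hence, if $Q(i,j)$ is finite, every $z\in\mathbb R^m$ satisfies

$$\|\mu_j-z\|^2-\|\mu_i-z\|^2\le Q(i,j)+2\operatorname{dist}(z,K_i)\sqrt{Q(i,j)}.\tag{23}$$

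Set $A_J=0$ and $A_u=A_{u+1}+\sqrt2\,\sigma2^{u(1/2-s)}$, so that $A_0=\Gamma$. We show by downward induction on $u$ that

$$Q(i,j)\le A_u^2(w_j-w_i)\quad\text{whenever }i\le j\text{ and }w_j-w_i\le2^{-u}.$$

For $u=J$, only $i=j$ is possible, and the claim is trivial. For the induction step it suffices to treat $\omega=w_j-w_i\in(2^{-u-1},2^{-u}]$. Let $d$ be the largest index with $w_d-w_i\le\omega/2$. Then $i\le d<j$ and $w_j-w_{d+1}<\omega/2$, so the induction hypothesis applies to $(i,d)$ and $(d+1,j)$. By (20),

$$a:=e(K_i,K_{d+1})\le\sigma2^{-us}\le(A_u-A_{u+1})\sqrt\omega.$$

For $z\in K_i$, we use the definition of $Q$ from $i$ to $d$, then (22) from $d$ to $d+1$, and then (23) from $d+1$ to $j$. This gives

$$Q(i,j)\le Q(i,d)+a^2+Q(d+1,j)+2a\sqrt{Q(d+1,j)}\le(A_{u+1}\sqrt\omega+a)^2\le A_u^2\omega.$$

The induction is complete. Thus $Q(0,j)\le\Gamma^2$, and (23) yields (21). □

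The rates are expressed in terms of

$$\rho_k=\kappa\Big(\frac{R^2}{t_k}\Big)^{1/p},\qquad W_q(k)=\kappa\,\ell^{2/p}\Big(\sum_{j\ge k}t_j^{-q/(p-2q)}\Big)^{1/q-2/p},$$

where $q\in\{1,2\}$, $p>2q$, and $\ell$ is the length in Lemma 2.

**Theorem 1** *Suppose that $\mathcal L$ satisfies the error bound of order $p\ge2$ with constants $\epsilon,\kappa,\eta$, and that $0<\epsilon_k\le\epsilon$ for all $k$. Then every $S_k$ is nonempty, and the $y_k$ converge to a minimizer $y^*$ of $\Phi$. The following estimates hold for every $k$ with $t_k\ge R^2/\eta$.*

(a) *Both $e(S_k,\Lambda^*)$ and $e(\Lambda^*,S_k)$ are at most $\rho_k$.*

(b) *If the multipliers obey (6) and condition (8) holds, then they converge to some $\lambda_\infty\in\Lambda^*$, and*

$$\|\lambda_k-\lambda_\infty\|\le\begin{cases}C\rho_k&\text{if }p<4,\\ C\rho_k\log(2\epsilon t_k)&\text{if }p=4,\\ C(\rho_k+W_2(k))&\text{if }p>4.\end{cases}\tag{24}$$

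(c) *If the multipliers obey (7) and condition (9) holds, then they converge to some $\lambda_\infty\in\Lambda^*$, and*

$$\sum_{j\ge k}\|\lambda_{j+1}-\lambda_j\|\le\begin{cases}CM\rho_k&\text{if }p=2,\\ CM(\rho_k+W_1(k))&\text{if }p>2.\end{cases}$$

*In both* (b) *and* (c), *$(\lambda_\infty,y^*)$ is a saddle point of $\mathcal L$.*

*Proof* We first compare two maximizing sets. The point $\hat y_j=x_j+g_j/\epsilon$ lies on the segment $[y_{j+1},y_j]$ because $\epsilon_j\le\epsilon$. For $j=*$ it equals $x^*$. By (16), the error bound applies at $\hat y_j$. By Lemma 1, $S_j=S_\epsilon(\hat y_j)$, so $S_j$ is nonempty. Since $t_k\ge k/\epsilon$, Lemma 2 gives the convergence of the $y_k$.

For $\lambda\in S_i$, (11) and (12) give

$$\Omega_\epsilon(\hat y_j)-\mathcal L_\epsilon(\lambda;\hat y_j)\le G_{ij}:=D_{ij}+\frac{\|g_i-g_j\|^2}{2\epsilon}.$$

Consequently, for all indices including $*$,

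$$e(S_i,S_j)\le\kappa G_{ij}^{1/p}\quad\text{whenever }G_{ij}\le\eta.\tag{25}$$

By (16),

$$G_{k*}+G_{*k}=g_k^{\mathsf T}(x_k-x^*)+h_k/\epsilon\le g_k^{\mathsf T}(y_k-x^*)\le R^2/t_k.$$

Together with (25), this proves (a).

Now fix $k$ with $t_k\ge R^2/\eta$. We divide the indices from $k$ on into blocks. Let $k(0)=k$, and let $k(l+1)$ be the least $j$ with $t_j>2t_{k(l)}$. Put

$$I_l=\{k(l),\dots,k(l+1)-1\},\qquad N_l=|I_l|,\qquad T_l=t_{k(l)},$$

$$r_l=T_l\|g_{k(l)}\|,\qquad\sigma_l=\kappa(r_l^2/T_l)^{1/p}.$$

Then

$$T_l\ge2^lt_k,\qquad N_l\le2\epsilon T_l,\qquad\sigma_l\le\rho_{k(l)}\le2^{-l/p}\rho_k,\qquad\sum_lr_l\le2\ell.\tag{26}$$

The second inequality follows from $j\le\epsilon t_j$, and the third from $r_l\le R$. For the last one, set $k(-1)=0$. Since $T_l\le2(t_{k(l)}-t_{k(l-1)})$ and $\|g_i\|$ is nonincreasing,

$$r_l\le2\sum_{k(l-1)<i\le k(l)}\frac{\|g_i\|}{\epsilon_i}=2\sum_{k(l-1)<i\le k(l)}\|y_{i+1}-y_i\|.$$

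For $i\in I_l$, define

$$w_i=\frac13\Big(\frac{t_i}{T_l}-\frac{h_i}{h_{k(l)}}+\frac i{N_l}\Big),$$

omitting the middle term if $h_{k(l)}=0$. Let $i<j$ belong to $I_l$. By (14), $G_{ij}\le\frac12(t_j-t_i)(h_i-h_j)$. This quantity is at most $r_l^2/T_l\le\eta$. By the arithmetic–geometric mean inequality, it is also at most $\frac98(w_j-w_i)^2r_l^2/T_l$. Hence, by (25),

$$\frac1{3N_l}\le w_j-w_i\le1,\qquad e(S_i,S_j)\le2\sigma_l(w_j-w_i)^{2/p}.\tag{27}$$

We need one summation over the blocks. Let $q\in\{1,2\}$, $p>2q$ and $\nu=q/(p-2q)$, and suppose that $\sum_jt_j^{-\nu}<\infty$. We have $N_lT_l^{-\nu}\le2^\nu\sum_{j\in I_l}t_j^{-\nu}$. Hölder's inequality and (26) therefore give

$$\sum_l\sigma_l^qN_l^{1-2q/p}=\kappa^q\sum_lr_l^{2q/p}\big(N_lT_l^{-\nu}\big)^{1-2q/p}\le C\,W_q(k)^q.\tag{28}$$

We now prove (c). For steps inside $I_l$ we use (27) and Hölder's inequality. For the step leaving $I_l$, part (a) gives $e(S_i,S_{i+1})\le2\rho_{k(l)}$. Thus

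$$\sum_{i\in I_l}\|\lambda_{i+1}-\lambda_i\|\le M\sum_{i\in I_l}e(S_i,S_{i+1})\le2M\big(\sigma_lN_l^{1-2/p}+\rho_{k(l)}\big).$$

Summing over $l$, with (26) when $p=2$ and also (28) when $p>2$, gives the bound on the length. The multipliers therefore converge, and their limit lies in the closed set $\Lambda^*$ by (a).

To prove (b), we apply Lemma 3 to the sets $S_i$, $i\in I_l$. We take $\sigma=2\sigma_l$, $s=2/p$, and the least $J$ with $2^J>3N_l$. Since $2^J\le6N_l$, the resulting constant $\Gamma_l$ satisfies

$$\Gamma_l\le\begin{cases}C\sigma_l&\text{if }p<4,\\ C\sigma_l\log(6N_l)&\text{if }p=4,\\ C\sigma_lN_l^{1/2-2/p}&\text{if }p>4.\end{cases}$$

Let $z$ be the projection of $\lambda_k$ onto $\Lambda^*$. By (a), $\|\lambda_k-z\|\le\rho_k$ and $\operatorname{dist}(z,S_j)\le\rho_j$ for $j\ge k$. We use (21) inside a block and (22) for the step leaving it. This gives

$$\|\lambda_j-z\|^2\le\|\lambda_{k(l)}-z\|^2+(\Gamma_l+\rho_{k(l)})^2+\rho_{k(l)}^2\qquad\text{for }k(l)\le j\le k(l+1).$$

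Adding these inequalities and using (26), we obtain

$$\sup_{j\ge k}\|\lambda_j-\lambda_k\|\le C\rho_k+C\Big(\sum_l\Gamma_l^2\Big)^{1/2}.$$

The right side is bounded as in (24). For $p<4$ this follows from (26), and for $p>4$ it follows from (28) with $q=2$. For $p=4$, write $T_l=u_lt_k$ with $u_l\ge2^l$. Since $\epsilon t_k\ge1$,

$$\Gamma_l\le C\rho_ku_l^{-1/4}\log(12\epsilon t_ku_l)\le C2^{-l/8}\rho_k\log(2\epsilon t_k),$$

which gives the required bound. In all three cases the bound tends to zero as $k\to\infty$. Hence the multipliers form a Cauchy sequence, their limit lies in $\Lambda^*$ by (a), and (24) holds. □

*Remark 1* With a fixed parameter, the error in (24) is $O(k^{-1/p})$ for $p<4$, $O(k^{-1/4}\log k)$ for $p=4$, and $O(k^{1/2-3/p})$ for $4<p<6$.

*Remark 2* Conditions (8) and (9) concern the warm start rules and the length of the path. By (a), every selection converges when $\Lambda^*$ is a single point, for any $p$. The minimum-norm maximizers, mentioned in [8] as a way to bound the iterates for a linear program, also converge for any $p$. Indeed, (a) shows that they satisfy $\limsup\|\lambda_k\|\le\operatorname{dist}(0,\Lambda^*)$ and that their cluster points lie in $\Lambda^*$.

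## 4 Necessity of the summability conditions

In this section we show that (8) and (9) cannot be weakened. The first step is a converse to (25): a family of convex sets obeying an estimate of that form is the family of maximizing sets of a differentiable Lagrangian.

Let $I=[0,\bar g]$ with $\bar g>0$, and let $\varphi:I\to\mathbb R$ be strictly convex and continuously differentiable, with $\varphi'(0)=0$. Write

$$D(g,s)=\varphi(g)-\varphi(s)-\varphi'(s)(g-s).$$

**Lemma 4** *Let $p\ge2$ and $\gamma>0$. Let $K(g)$, $g\in I$, be nonempty closed convex subsets of $U=[-1,1]^2$ such that*

$$2\gamma\,e(K(g),K(s))^p\le D(g,s)\quad\text{for all }g,s\in I.\tag{29}$$

*Then there is a continuously differentiable concave–convex $\mathcal L$ on $\mathbb R^2\times\mathbb R$ with a saddle point, for which $\Phi(x)=\max_{g\in I}\,(xg-\varphi(g))$. For every $\epsilon>0$ and $y\in\mathbb R$, we have $S_\epsilon(y)=K(\Phi'(x))$, where $x$ is the proximal point of $y$, and (5) holds for all $\lambda\in\mathbb R^2$ with $\kappa=(2^{p-1}/\gamma)^{1/p}$.*

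*Proof* On $U\times I$ define

$$F(\mu,g)=\varphi(g)+\sup_{s\in I}\Big\{\gamma\operatorname{dist}(\mu,K(s))^p-\tfrac12D(g,s)\Big\}.$$

The function $F(\mu,g)-\frac12\varphi(g)$ is the supremum over $s$ of

$$\gamma\operatorname{dist}(\mu,K(s))^p+\tfrac12\varphi(s)+\tfrac12\varphi'(s)(g-s).$$

These functions are convex in $(\mu,g)$, uniformly bounded and uniformly Lipschitz. Hence $F-\frac12\varphi$ is convex and continuous. Set

$$\mathcal L(\lambda,x)=\max_{(\mu,g)\in U\times I}\ \big\{xg-F(\mu,g)-\gamma\|\lambda-\mu\|^p\big\}.$$

The extremand is affine in $x$ and jointly concave in $(\lambda,\mu,g)$, so $\mathcal L$ is convex in $x$ and concave in $\lambda$. The extremand is strictly concave in $(\mu,g)$, because $\frac12\varphi(g)+\gamma\|\lambda-\mu\|^p$ is strictly convex. The maximizer is thus unique and, by compactness, continuous in $(\lambda,x)$. By Danskin's theorem (see [5, Theorem 2.1]), the gradient of $\mathcal L$ is the $(\lambda,x)$-gradient of the extremand at the maximizer. It is therefore continuous.

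Fix $x$, and let $s$ attain $\Psi(x):=\max_{g\in I}(xg-\varphi(g))$. The maximizer is unique, so $s=\Psi'(x)$. The optimality condition $(x-\varphi'(s))(g-s)\le0$ gives $xg-\varphi(g)\le\Psi(x)-D(g,s)$ for $g\in I$. We bound $F$ from below by using this $s$ in its definition. Since

$$\operatorname{dist}(\mu,K(s))^p+\|\lambda-\mu\|^p\ge2^{1-p}\operatorname{dist}(\lambda,K(s))^p,$$

we obtain

$$\mathcal L(\lambda,x)\le\Psi(x)-2^{1-p}\gamma\operatorname{dist}(\lambda,K(s))^p\quad\text{for all }\lambda.\tag{30}$$

If $\lambda\in K(s)$, then $F(\lambda,s)\le\varphi(s)$ by (29). The choice $(\mu,g)=(\lambda,s)$ then gives

$$\mathcal L(\lambda,z)\ge zs-\varphi(s)=\Psi(x)+s(z-x)\quad\text{for all }z.\tag{31}$$

It follows that $\Phi=\Psi$. For $x=0$ we have $s=0$, and (30), (31) show that $(\lambda,0)$ is a saddle point for each $\lambda\in K(0)$. They also show that $\mathcal S(x,\Phi'(x))=K(\Phi'(x))$ for every $x$.

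Finally, let $x$ be the proximal point of $y$. Lemma 1 identifies $S_\epsilon(y)$ and gives $\Omega_\epsilon(y)-\mathcal L_\epsilon(\lambda;y)\ge\Phi(x)-\mathcal L(\lambda,x)$. Now (5) follows from (30). □

**Theorem 2** *Let $p\ge2$, and let $\epsilon_k$ be any nonincreasing positive sequence. In each of the cases below there are a starting point $y_1$ and a continuously differentiable concave–convex Lagrangian on $\mathbb R^2\times\mathbb R$ with the stated behavior. The Lagrangian has a saddle point and satisfies the error bound of order $p$ for every $\epsilon$ and $R$, with $\eta=\infty$.*

(a) *If (8) fails, then for every $\lambda_1\in S_1$ the sequence generated by (6) fails to converge.*

(b) *If (9) fails, then every sequence $\lambda_k\in S_k$ has infinite length. Moreover, for every $M>1$, some sequence obeying (7) fails to converge.*

*Proof* Let $q=2$ in case (a) and $q=1$ in case (b). Then $p>2q$ and $\sum t_k^{-\nu}=\infty$, where $\nu=q/(p-2q)$.

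We begin by constructing the primal iterates. Put $\beta_k=\epsilon_k/k$. Since the parameters are nonincreasing, $t_k\le1/\beta_k\le t_{2k}$, and so $\sum\beta_k^\nu=\infty$. Define

$$P_k=\sum_{j\le k}\beta_j^\nu,\qquad z_k=\frac{\beta_k^\nu}{P_k},\qquad\Delta_k=\big(\beta_kz_k^{p/q}\big)^{1/2}=\beta_k^{1+\nu}P_k^{-p/(2q)}.$$

The sequences $z_k$ and $\Delta_k$ decrease to zero, and $z_1=1$. By the Abel–Dini theorem, $\sum\beta_k^\nu P_k^{-a}$ diverges for $a=1$ and converges for $a>1$. Hence

$$\sum z_k=\infty,\qquad\sum t_k\Delta_k\le\sum\Delta_k/\beta_k<\infty.$$

We may therefore define

$$g_k=\sum_{j\ge k}\Delta_j,\qquad y_k=\sum_{j\ge k}g_j/\epsilon_j,$$

since $y_1=\sum t_j\Delta_j$ is finite. Both sequences decrease strictly to zero.

Let $I=[0,g_1]$ and $J_k=[g_{k+1},g_k]$. Let $\varphi'$ be affine on each $J_k$, with $\varphi'(g_k)=y_{k+1}$ and $\varphi'(0)=0$. It is continuous and strictly increasing, and we let $\varphi$ be its primitive with $\varphi(0)=0$. The function $\Phi$ of Lemma 4 satisfies

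$$\Phi'(y_{k+1})=g_k=\epsilon_k(y_k-y_{k+1}).$$

Thus the $y_k$ are its proximal point iterates. On $J_k$ the slope of $\varphi'$ is $b_k/\Delta_k^2$, where $b_k=g_{k+1}\Delta_k/\epsilon_{k+1}$.

Next we choose the amplitudes with which the maximizing sets will oscillate. Let $a_k=(\Delta_{2k}^2/\beta_k)^{1/p}$. Since $g_k\ge g_{k+1}\ge k\Delta_{2k}$, both $b_k$ and (for $k\ge2$) $b_{k-1}$ are at least $k\Delta_{2k}^2/\epsilon_k=a_k^p$. That is,

$$\max\{a_k,a_{k+1}\}\le b_k^{1/p}.\tag{32}$$

Also, $a_k^q=(\beta_{2k}/\beta_k)^{q/p}z_{2k}$. Because $q/p\le\nu$ and $(\beta_{2k}/\beta_k)^\nu\ge z_{2k}/z_k$, we have

$$z_{2k}^2/z_k\le a_k^q\le z_{2k}.$$

Let $Z_N=\sum_{k\le N}z_k$. Monotonicity gives $2\sum_{k\le N}z_{2k}\ge Z_N-1$. By the Cauchy–Schwarz inequality, $\sum_{k\le N}a_k^q\ge(Z_N-1)^2/(4Z_N)$. Consequently,

$$0<a_k\le1,\qquad\sum a_k^q=\infty.\tag{33}$$

Now let $\psi_k$ be any affine functions on $[-1,1]$ with $|\psi_k|\le a_k$. Set $\psi(g_k,\cdot)=\psi_k$ and $\psi(0,\cdot)=0$, and interpolate linearly in $g$ on each $J_k$. Let $K(g)\subset U$ be the graph of $\psi(g,\cdot)$.

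To verify (29), take $g\ne s$ in $I$, and let $J$ be the closed interval between them. Let $\theta_k\in[0,1]$ be the length of $J\cap J_k$ divided by $\Delta_k$. For each $k$,

$$D(g,s)=\int_J|g-\tau|\,\varphi''(\tau)\,d\tau\ge\tfrac12b_k\theta_k^2\ge\tfrac12b_k\theta_k^p.$$

Put $\Theta=(2D(g,s))^{1/p}$. By (32), the function $\psi$ changes over $J\cap J_k$ by at most $(a_k+a_{k+1})\theta_k\le2\Theta$, measured in the supremum norm on $[-1,1]$. If $J_k\subset J$, then in addition $a_k,a_{k+1}\le\Theta$.

If $J$ contains no whole $J_k$, it is covered by two adjacent intervals, and $|\psi(g,\cdot)-\psi(s,\cdot)|\le4\Theta$. Otherwise, each nonzero endpoint of $J$ is joined, within a single set $J\cap J_k$, to an endpoint of an interval $J_i\subset J$. In that case $|\psi(g,\cdot)|$ and $|\psi(s,\cdot)|$ are both at most $3\Theta$. In either case $e(K(g),K(s))\le6\Theta$, which is (29) with $\gamma=6^{-p}/4$.

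Lemma 4 now provides a Lagrangian with the required regularity for which $S_k$ is the graph of $\psi_k$. It remains to choose the $\psi_k$.

In case (a), let $\mathcal P$ be the set of even integers $k\ge2$ or the set of odd integers $k\ge3$. By (33), we can make this choice so that $\sum_{k\in\mathcal P}a_k^2=\infty$. Split $\mathcal P$ into consecutive finite groups, on each of which $\prod(1+a_k^2/4)\ge4$. Let $c_k$ equal $1$ and $-1$ on alternate groups, and set

$$\psi_k(u)=\tfrac12a_k(u-c_k)\quad(k\in\mathcal P),\qquad\psi_k=0\quad(k\notin\mathcal P).$$

If $k\in\mathcal P$, then $\lambda_{k-1}=(u,0)$ for some $u\in[-1,1]$. Its projection onto the line containing $S_k$ has first coordinate

$$u'=c_k+\frac{u-c_k}{1+a_k^2/4}\in[-1,1].$$

This projection is therefore $\lambda_k$, and $\lambda_{k+1}=(u',0)$. At the end of each group, the first coordinate is within $1/2$ of that group's value of $c_k$. It is thus at least $1/2$ infinitely often and at most $-1/2$ infinitely often. This proves (a).

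In case (b), take the constant functions $\psi_k=(-1)^ka_k$. For any selection,

$$\|\lambda_{k+1}-\lambda_k\|\ge\operatorname{dist}(\lambda_k,S_{k+1})=a_k+a_{k+1},$$

and the length is infinite by (33). Rule (7) permits any change of the first coordinate within $[-1,1]$ of size at most $\sqrt{M^2-1}\,(a_k+a_{k+1})$. These allowances have infinite sum, so the first coordinate can be moved from $-1$ to $1$ and back infinitely often. □

## 5 Strongly concave Lagrangians

In this section we return to the hypothesis of [8]. Here the identity (15) gives explicit constants, with no differentiability and no restriction on the parameters. Inequality (34) below is the descent inequality of [8, Theorem 1] with one additional term.

**Theorem 3** *Suppose that, for some $\delta>0$, $\mathcal L(\cdot,x)+\frac\delta2\|\cdot\|^2$ is concave for every $x\in X$. Then for arbitrary $\epsilon_k>0$ and every $k\ge1$,*

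$$\begin{aligned}\mathcal L_{\epsilon_{k+1}}(\lambda_{k+1};y_{k+1})\le{}&\mathcal L_{\epsilon_k}(\lambda_k;y_k)-\frac\delta2\|\lambda_{k+1}-\lambda_k\|^2\\&-\frac{\epsilon_k}2\|y_{k+1}-y_k\|^2-\frac{\epsilon_{k+1}}2\|y_{k+2}-y_{k+1}\|^2,\end{aligned}\tag{34}$$

$$\sum_{j\ge k}\|\lambda_{j+1}-\lambda_j\|\le\frac R{\sqrt{\delta t_k}},\tag{35}$$

$$\|\lambda_k-\lambda^*\|^2\le(2-\sqrt3)\frac{R^2}{\delta t_k}.\tag{36}$$

*If $t_k\to\infty$, then $(\lambda_k,y_k)$ converges to a saddle point $(\lambda^*,y^*)$. For no choice of $k$ and of the parameters can $2-\sqrt3$ be replaced by a number below $1/4$.*

*Proof* Each $S_k$ is a single point. Put $\lambda_*=\lambda^*$. By (10), $\lambda_j$ maximizes $\mathcal L(\cdot,x_j)$. Strong concavity, followed by (10) for $\lambda_i$, gives

$$\Phi(x_j)-\frac\delta2\|\lambda_i-\lambda_j\|^2\ge\mathcal L(\lambda_i,x_j)\ge\Phi(x_i)+g_i^{\mathsf T}(x_j-x_i).$$

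Hence, for all indices including $*$,

$$D_{ij}\ge\frac\delta2\|\lambda_i-\lambda_j\|^2.\tag{37}$$

By (11) and (17),

$$\mathcal L_{\epsilon_k}(\lambda_k;y_k)-\mathcal L_{\epsilon_{k+1}}(\lambda_{k+1};y_{k+1})=D_{k+1,k}+\frac{h_k}{2\epsilon_k}+\frac{h_{k+1}}{2\epsilon_{k+1}},$$

and (34) follows from (37).

Let $d_j=\|\lambda_j-\lambda^*\|$. Combining (13), (15) and (37), we obtain for $j\ge0$

$$E_j-E_{j+1}\ge\delta\big(2\epsilon_{j+1}t_j^2+t_j\big)\|\lambda_{j+1}-\lambda_j\|^2+\frac{\delta d_{j+1}^2}{\epsilon_{j+1}}.\tag{38}$$

Since $2\epsilon_{j+1}t_j^2+t_j\ge\epsilon_{j+1}t_jt_{j+1}$, it follows that

$$\sum_{j\ge1}\epsilon_{j+1}t_jt_{j+1}\|\lambda_{j+1}-\lambda_j\|^2\le R^2/\delta.$$

The reciprocals of these weights are $1/t_j-1/t_{j+1}$, and their sum over $j\ge k$ is at most $1/t_k$. The Cauchy–Schwarz inequality now gives (35).

For (36), let $c=\sqrt3-1$, so that $1-c=c^2/2$, and put $V_j=E_j+c\delta t_jd_j^2$. By (38), $V_1\le V_0=E_0$. For $j\ge1$, let $u=d_{j+1}-d_j$. Then $|u|\le\|\lambda_{j+1}-\lambda_j\|$ and $d_j^2-d_{j+1}^2\ge-2ud_{j+1}$. Hence, by (38),

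$$\frac{V_j-V_{j+1}}\delta\ge2\epsilon_{j+1}t_j^2u^2-2ct_jud_{j+1}+\frac{c^2d_{j+1}^2}{2\epsilon_{j+1}}=\frac{(2\epsilon_{j+1}t_ju-cd_{j+1})^2}{2\epsilon_{j+1}}\ge0.$$

Thus $V_k\le R^2$. On the other hand, (37) yields

$$E_k\ge2t_kg_k^{\mathsf T}(x_k-x^*)+2t_kf_k=2t_k(D_{k*}+2D_{*k})\ge3\delta t_kd_k^2.$$

Therefore $(2+\sqrt3)\delta t_kd_k^2\le R^2$, which is (36). Convergence follows from (36) and Lemma 2.

For the last assertion, fix $k$ and let $a=R/(2\sqrt{\delta t_k})$. Take $\Lambda=[-a,a]$, $X=\mathbb R$, $y_1=R$, and

$$\mathcal L(\lambda,x)=\sqrt{\delta/t_k}\,\lambda x-\frac\delta2\lambda^2.$$

The saddle point is $(0,0)$. For $x\ge R/2$, the maximizer of $\mathcal L(\cdot,x)$ is $a$, and $\Phi'(x)=R/(2t_k)$. Hence $x_j=R-Rt_j/(2t_k)$ for $j\le k$. It follows that $\lambda_k=a$ and $d_k^2=R^2/(4\delta t_k)$. □

To summarize, a uniform error bound can replace strong concavity, and for nonincreasing parameters (8) and (9) describe exactly when warm starts guarantee convergence and finite length. Two questions remain open here. The best constant in (36) is determined only to lie between $1/4$ and $2-\sqrt3$. Also, we have not examined whether the dual active set solver of [8] returns maximizers that satisfy (7).
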